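# Signed Superposition Training: Optimal Device Size for Federated Learning of Smooth Slimmable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sub-model federated learning, each device trains only a small part of the server's network. This paper determines how large that part must be in order to train the full network itself. We consider models whose loss gradient has $m$-th derivatives of size at most $m!\rho^{-m}$ with respect to normalized gates on the units. This class contains tanh residual networks of every width and depth, with bounded weights and $1/(\text{width}\times\text{depth})$ scaling. It does not contain general ReLU networks.

Devices run superposition training on $S$ nested random sub-models of at most $k$ units, using explicit weights of alternating sign. The gradient bias is then at most $2(90S/(\rho^2k))^S$, whatever the size of the server's network. We prove two matching converses for all protocols that see each sample through a single sub-model. If the derivative bounds hold up to order $2S$, the optimal worst-case stationarity error is $\Theta_S((\rho^2k)^{-S})$ for $k\ge\max\{S,\rho^{-2}\}$. If they hold at all orders, then for small $\rho$ and $\varepsilon$, $k=\Theta(\rho^{-2}\log(1/\varepsilon))$ units are sufficient, and in the worst case necessary, to reach an $\varepsilon$-stationary point from polynomially many reports. Nonnegative weights can require $k=\Omega(1/\varepsilon)$. The convergence results allow non-IID data and lossy uplinks.

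## I. Introduction

### A. Background and Motivation

In federated learning (FL), the memory and energy of the devices limit the size of the model. Slimmable networks [2], whose nested sub-models share weights, offer a way around this limit.

SlimFL, due to Yun et al. [1], combines such networks with two techniques. *Superposition training* descends along a positive combination of the gradients at two widths. *Superposition coding* lets the server decode the narrow model even when the channel is poor. The convergence theorem of [1] concerns an objective defined by the aggregated updates, rather than the risk of the full network. Every device still holds the full network, and the bound diverges when the outer segment is rarely decoded. The effect of using more width levels is left open.

Behind this work lies a basic question: **if no device can run more than $k$ units, how well can the full network be trained?** Averaging over random sub-models does not settle it. The loss is nonlinear, so the average sub-model gradient typically differs from the full gradient by order $1/k$. More devices and more rounds do not reduce this bias.

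Nesting can reduce it. The bias has an expansion in inverse powers of the width, and a slimmable device evaluates several widths, so it can extrapolate to a network that it cannot hold. With two levels, the weights that do this are $(-1,2)$, in place of the $(1/2,1/2)$ used in [1]. For analytic models, we show that the number of levels can grow in proportion to $k$, with error bounds independent of the number of units at the server.

### B. Contributions

The results assume smoothness in the gates with radius $\rho$ (Assumption 1).

- We prove an expansion of the sub-model gradient whose remainder is explicit in the order and independent of the network size (**Lemma 1**).
- We prove convergence for the nonconvex risk of the full network, with non-IID data and lossy uplinks (**Theorem 1**). For analytic models, $O(\rho^{-2}\log(1/\varepsilon))$ units per device suffice (**Corollary 1**).
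- We prove matching worst-case converses for all protocols that see each sample through one sub-model. They hold with unlimited reports at finite smoothness (**Theorem 2**), and with polynomially many reports in the analytic case (**Theorem 3**).
- We show that $\rho$ is independent of width, depth and state dimension for analytic residual networks of bounded total gain (**Proposition 1**). We also show that negative weights are needed (**Proposition 2**), and that only the innermost segment need be decoded when units own their parameters (**Proposition 3**).

### C. Organization

Sec. II reviews earlier work. Secs. III and IV describe local training and aggregation. Sec. V gives the convergence analysis, Sec. VI the converses, and Sec. VII concludes. The longer proofs are in the appendices. Table I lists the notation.

**Table I. List of Notations**

| Symbol | Description |
|---|---|
| $N$, $D$ | Numbers of units and of parameters at the server |
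| $S$, $n$, $k$ | Number of levels, step between levels, device size |
| $\nu$, $\mu$ | A gate vector; the gate vector of the full network |
| $w_i$ | Superposition weight of level $i$ |
| $T$, $K$, $Q$ | Rounds, reports per round, total reports |
| $p$ | Lower bound on the decoding probabilities |
| $M,\rho,\beta$ | Smoothness constants |

## II. Related Work

### A. Federated Learning with Sub-Models

Federated dropout [3], HeteroFL [4], FjORD [5] and FedRolex [6] assign sub-models to weak devices. Convergence bounds for the full risk contain a persistent term caused by model reduction [7]. Other analyses take the average sub-model loss as their objective [8]. Shulgin and Richtárik [9] exhibit an irreducible bias of independent subnetwork training even on quadratics. These results concern particular algorithms, and do not identify which part of the error is unavoidable.

For linear predictors, a related problem is learning from $k$ attributes per example. Gradient estimators for analytic losses that use a random number of observations appear in [10], [11]. Bullins, Hazan and Koren [12] proved that a fixed budget can limit the attainable precision. In our setting the missing units may lie anywhere in a deep nonlinear computation.

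### B. Extrapolation and Bias Reduction

Cancelling bias by a signed combination is classical. It underlies Richardson extrapolation, Butzer's combinations of Bernstein polynomials [13], and the higher-order jackknife [14]. Our weights are the usual Richardson weights.

The closest mathematical predecessor is Chassagneux, Szpruch and Tse [15]. They expand smooth functionals of empirical measures to any fixed order and apply extrapolation. For fixed $S$, the order of the remainder in Lemma 1 is of that known type. The exponential rate requires control of the constants as $S$ grows with $k$.

Koltchinskii and Li [16] reduce bias in Banach spaces when a base estimator is close in norm. In our $\ell_1$ geometry, a sub-model with $k\ll N$ is far from the full network. Watson [17] obtains logarithmic circuit depth by extrapolating randomly compiled quantum simulations, where the dynamics are linear.

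Our converses use bump packings [18], Shamir's secret sharing [19], and moment matching for binomial mixtures [20]. The optimization step is the nonconvex Frank–Wolfe argument [21].

## III. Model Architecture and Training

### A. Gated Networks and Sub-Models

The server's network has $N$ *units*, such as neurons or residual branches. Let $\Delta_N$ be the probability simplex in $\mathbb R^N$. A gate vector $\nu\in\Delta_N$ multiplies the output of unit $u$ by $\nu_u$. The resulting loss on a sample $\xi$ is $f(\nu,\theta;\xi)$.

The full network uses a fixed $\mu\in\Delta_N$, usually the uniform vector. Its risk is
$$F(\theta)=\mathbb E_{\xi\sim\mathcal D}\,f(\mu,\theta;\xi).$$
A *sub-model of size $k$* is a gate vector with at most $k$ nonzero entries.

The main example has units partitioned into layers $\mathcal L_1,\dots,\mathcal L_L$:
$$z_l=z_{l-1}+\sum_{u\in\mathcal L_l}\nu_u\,\varphi_u(z_{l-1},\theta;\xi),\qquad f=\ell(z_L,\theta;\xi),\tag{1}$$
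where $z_0=z_0(\xi)\in\mathbb R^d$. Here $k$ counts the units in all layers together.

The parameter set $\Theta\subset\mathbb R^D$ is a product of compact convex *blocks*, each with nonempty interior. Define
$$\|g\|_*=\max_{V\in\Theta-\Theta}\langle g,V\rangle,\qquad \operatorname{Gap}(\theta)=\max_{\theta'\in\Theta}\langle\nabla F(\theta),\theta-\theta'\rangle .$$
The norm $\|\cdot\|_*$ is additive over blocks. The gap vanishes exactly at stationary points of $F$ on $\Theta$. If $F$ is convex, it bounds $F(\theta)-\min F$.

### B. Signed Superposition Training

Let $k=nS$. Draw units $U_1,\dots,U_k$ independently from $\mu$, and set
$$\hat\nu_j=\frac1j\sum_{l=1}^j e_{U_l}.$$
The sub-models $\hat\nu_n,\hat\nu_{2n},\dots,\hat\nu_{Sn}$ are nested. A device computes
$$g=\sum_{i=1}^S w_i\nabla_\theta f(\hat\nu_{in},\theta;\xi),\qquad w_i=\frac{(-1)^{S-i}\,i^S}{i!\,(S-i)!}.\tag{2}$$
This takes $S$ ordinary backward passes. The weights do not depend on the architecture, the loss or the data.

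The $S$-th finite difference of $x^S$ is $S!$, and that of every lower power is zero. Hence
$$\sum_i w_i=1,\qquad \sum_i w_i\,i^{-m}=0\quad(1\le m<S).\tag{3}$$
Also $\sum_i|w_i|\le(2S)^S/S!\le(2e)^S$.

## IV. Global Aggregation with Superposition Coding and Successive Decoding

### A. Uplink Model

The report $g$ is divided into $S$ segments. Segment $i$ contains the parameter blocks first used at level $i$. As in [1], the segments are superposed and decoded successively, with success probabilities $p_1\ge\dots\ge p_S$. We use only that these probabilities are known and at least $p>0$. The downlink is error-free.

### B. Operations

**Algorithm 1.** Choose $\theta_1\in\Theta$. For $t=1,\dots,T$:

1. For each of $K$ reports, the server draws $U_1,\dots,U_k$ and sends that sub-model to a device.
2. The device draws a fresh sample and transmits (2), evaluated at $\theta_t$.
3. The server divides each decoded block by its decoding probability and sets the other blocks to zero. It averages the $K$ results to obtain $\hat g_t$.
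4. The server picks $v_t\in\arg\min_{v\in\Theta}\langle\hat g_t,v\rangle$ and sets $\theta_{t+1}=\theta_t+T^{-1/2}(v_t-\theta_t)$.

The output $\hat\theta$ is chosen uniformly from $\theta_1,\dots,\theta_T$.

## V. Convergence Analysis

### A. Assumptions

For a smooth function $G$ on $\Delta_N$, write
$$\|G\|_m=\sup\big\{|\mathrm D^mG(\nu)[a_1,\dots,a_m]|:\ \nu\in\Delta_N,\ a_i\in\Delta_N-\Delta_N\big\}.$$

**Assumption 1 (Gate smoothness of order $s$).** There are $M>0$ and $\rho\in(0,1]$ with the following property. For all $\xi$, $\theta\in\Theta$ and $V\in\Theta-\Theta$, the function $G(\nu)=\langle\nabla_\theta f(\nu,\theta;\xi),V\rangle$ is $C^s$ and satisfies
$$\|G\|_m\le M\,m!\,\rho^{-m}\qquad(0\le m\le s).\tag{4}$$
The model is called *analytic* if $s=\infty$.

**Assumption 2 (Parameter smoothness).** The loss $f(\mu,\cdot\,;\xi)$ is $C^2$, and $|V^\top\nabla^2_\theta f(\mu,\theta;\xi)V|\le\beta$ for the same $\xi,\theta,V$.

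**Assumption 3 (Reports).** Given the past, the samples, unit draws and channel realizations of a round are mutually independent. The $K$ sample distributions may differ, and their average is $\mathcal D$.

### B. Convergence Analysis

The first lemma is the main estimate. Both lemmas and Theorem 1 are proved in Appendix A.

**Lemma 1 (Dimension-free expansion).** *Let $G$ satisfy (4) with $s=2S$. There is a polynomial $P$ of degree less than $S$, with $P(0)=G(\mu)$, such that for every integer $j\ge1$,*
$$\big|\mathbb E\,G(\hat\nu_j)-P(1/j)\big|\le 2M\Big(\frac{6eS}{\rho^2j}\Big)^S .$$

**Lemma 2 (Error of the aggregated gradient).** *Under Assumption 1 with $s\ge2S$ and Assumption 3,*
$$\mathbb E\|\hat g_t-\nabla F(\theta_t)\|_*\le 2M\Big(\frac{90}{\rho^2n}\Big)^S+M(2e)^S\sqrt{\frac{D}{Kp}} .$$
*The first term bounds the bias.*

**Theorem 1 (Convergence for the full network).** *Under Assumptions 1–3 with $s\ge2S$, Algorithm 1 with $k=nS$ satisfies*
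$$\mathbb E\operatorname{Gap}(\hat\theta)\le\frac{M+\beta}{\sqrt T}+2M\Big(\frac{90S}{\rho^2k}\Big)^S+M(2e)^S\sqrt{\frac D{Kp}} .\tag{5}$$

**Corollary 1 (Logarithmic device size).** *Suppose also that the model is analytic. Fix $\iota\in(0,1]$. For $0<\varepsilon\le M$, Algorithm 1 attains $\mathbb E\operatorname{Gap}(\hat\theta)\le\varepsilon$ with*
$$k=O_\iota\Big(\rho^{-2}\ln\frac{6M}\varepsilon\Big),\qquad T=O\Big(\frac{(M+\beta)^2}{\varepsilon^2}\Big),\qquad K=O\Big(\frac Dp\Big(\frac M\varepsilon\Big)^{2+\iota}\Big).$$

*Proof.* Take $n=\lceil90e^{4/\iota}\rho^{-2}\rceil$ and $S=\lceil\frac\iota4\ln(6M/\varepsilon)\rceil$. The middle term of (5) is at most $\varepsilon/3$. Moreover, $(2e)^{2S}\le e^{4S}\le e^4(6M/\varepsilon)^\iota$. Choose $T$ and $K$ to make each remaining term at most $\varepsilon/3$. ∎

### C. Insights from the Analysis

*1) Non-IID data and poor channels.* Bound (5) has no data heterogeneity term. The channel and the parameter count affect the number of reports, but not the required device size.

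*2) Independence of width and depth.* For network (1), the radius $\rho$ is controlled by the total gain.

**Proposition 1 (Residual networks).** *Fix a norm on $\mathbb C^d$ and constants $R,b,M_0>0$. Suppose that, for all $\xi,\theta,V$ as above, the maps*
$$(z,\zeta)\mapsto\varphi_u(z,\theta+\zeta V;\xi),\qquad (z,\zeta)\mapsto\ell(z,\theta+\zeta V;\xi)$$
*are holomorphic, and bounded by $R$ and $M_0$ respectively, on the following set: $|\zeta|<b$, and $z$ is at distance less than $1$ from a state that (1) reaches with some $\nu\in\Delta_N$. Then Assumptions 1 and 2 hold with*
$$s=\infty,\qquad\rho=e^{-3R}/6,\qquad M=M_0e^{3R}/b,\qquad\beta=2M_0e^{6R}/b^2 .$$

*Proof.* Put $r=e^{-3R}$. Let $z_l^\circ$ be the states at $\nu^\circ\in\Delta_N$ and $\theta$. Let $z_l$ be the states at a complex $\nu$ and $\theta+\zeta V$, where $\|\nu-\nu^\circ\|_1<r$ and $|\zeta|<rb$. Set $d_l=r+\|z_l-z_l^\circ\|$.

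If $d_{l-1}<1$, apply the Schwarz lemma along the complex line through the two arguments of $\varphi_u$. It shows that the two values differ by at most $2Rd_{l-1}$. Therefore
$$d_l\le\Big(1+2R\sum_{u\in\mathcal L_l}\nu_u^\circ\Big)d_{l-1}+R\sum_{u\in\mathcal L_l}|\nu_u-\nu_u^\circ| .$$
Iterating from $d_0=r$ gives $d_l\le e^{2R}(1+R)r<1$ for every $l$. Thus $f$ is holomorphic and bounded by $M_0$ on this neighborhood.

Cauchy's estimate in $\zeta$ gives the value of $\beta$, and gives $|G(\nu)|\le M$ for these complex $\nu$. Now apply Cauchy's estimate to $G(\nu^\circ+\sum_i\tau_ia_i)$ on the polydisc $|\tau_i|<r/(2m)$. It yields
$$\|G\|_m\le M(2m/r)^m\le M\,m!\,(2e/r)^m.\qquad∎$$

For example, take $\varphi_u=a_u\tanh(\langle v_u,z\rangle+c_u)$ and uniform $\mu$, which is the residual scaling studied in [22]. Let the input and each unit's parameters be bounded in Euclidean norm, and use logistic loss on a bounded linear readout. Choose a large multiple of the Euclidean norm and a small $b$. All pre-activations then stay in the strip $|\operatorname{Im}|\le\pi/4$, where $|\tanh|\le1$. The resulting constants do not depend on width, depth or $d$.

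Fully connected tanh networks with bounded weights, inputs bounded in $\ell_1$, and $1/\text{width}$ scaling also fit (1). Let $z$ list the pre-activations above the first layer, with the maximum norm. Each neuron adds its outgoing contribution to the next layer. Then $R=O(L)$, independently of the width, and a device computes only the coordinates that its sub-model uses.

*3) The need for negative weights.*

**Proposition 2 (Nonnegative superposition).** *Let $N\ge8k$, let $\mu$ be uniform, and let $f=(1-\theta\langle\nu,\xi\rangle)^2$ with $\theta\in[0,1]$ and $\xi\in\{\pm1\}^N$. For some data distribution, the minimizer of every convex combination of size-$k$ sub-model risks has excess full risk at least $1/(8k)$. In contrast, (2) with $S=k=2$ is unbiased.*

*Proof.* Let the $\xi_u$ be independent with mean $\alpha=1/(2k)$. The risk at $\nu$ is
$$1-2\alpha\theta+\theta^2\big(\alpha^2+(1-\alpha^2)\|\nu\|_2^2\big).$$
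A size-$k$ sub-model has $\|\nu\|_2^2\ge1/k$. The minimizer of any convex combination therefore satisfies $\theta\le\alpha k=1/2$. At such a point,
$$F(\theta)-F(1)\ge\alpha-\alpha^2-1/N\ge1/(8k).$$
Finally, $\mathbb E\|\hat\nu_j\|_2^2=1/N+(1-1/N)/j$, so (3) gives unbiasedness. ∎

*4) Decoding only the innermost segment.* The failure noted in [1] when outer segments are lost can be avoided.

**Proposition 3.** *Suppose each block $\theta_u$ belongs to one unit, and $f$ does not depend on $\theta_u$ when $\nu_u=0$. Then the report can be confined to the first segment. Bound (5) holds with $p=p_1$ and its last term multiplied by $S$.*

*Proof.* In (2), multiply block $u$ of the level-$i$ gradient by $\hat\nu_{n,u}/\hat\nu_{in,u}$, with $0/0=0$. This factor vanishes outside the first segment and is at most $S$. Exchangeability gives $\mathbb E[\hat\nu_n\mid\hat\nu_{in}]=\hat\nu_{in}$, so the mean report is unchanged. The proof of Theorem 1 uses only this mean and a bound on $\|g\|_*$. ∎

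## VI. Optimality Among All Sub-Model Protocols

A *$k$-protocol with $Q$ reports* proceeds as follows. For each report, the server chooses a set $I$ of at most $k$ units, possibly adaptively and at random. A fresh sample $\xi$ is drawn. The server learns the entire function $(\nu,\theta)\mapsto f(\nu,\theta;\xi)$ for gates supported on $I$. After $Q$ reports, it outputs $\hat\theta\in\Theta$.

This definition allows arbitrary gate values, derivatives and server computation. A minibatch, or a sequence of local steps, corresponds to several reports with the same $I$. The definition excludes uploading raw inputs, and storing a sample while the whole network is streamed through the device.

Both converses hold even if the server knows the architecture and sees the outputs of the selected units. They are proved in Appendix B.

**Theorem 2 (Finite smoothness).** *Let $S\ge1$, $\rho\in(0,1]$ and $k\ge\rho^{-2}$. There is a model with $N=2k$ and $D=1$, satisfying Assumptions 1 and 2 with $s=2S$, $M=1$ and $\beta=0$, with the following property. For every $k$-protocol, with any number of reports, some data distribution gives*
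$$\mathbb E\operatorname{Gap}(\hat\theta)\ge c_S(\rho^2k)^{-S}.$$
*The constant $c_S>0$ depends only on $S$.*

**Theorem 3 (Analytic models).** *Let $0<\rho\le1/8$, $0<\varepsilon\le\rho^2/16$ and $N\ge(\rho\varepsilon)^{-2}$. Consider the network*
$$f=\theta\tanh\Big(\frac{\pi}{8\rho}\langle\nu,\xi\rangle\Big),\qquad\theta\in[-\tfrac12,\tfrac12],\quad\xi\in\{\pm1\}^N,$$
*with uniform $\mu$. It is analytic with radius $\rho$, $M=1$ and $\beta=0$. If a $k$-protocol with $Q\ge1$ reports attains $\mathbb E\operatorname{Gap}(\hat\theta)\le\varepsilon$ for all data distributions, then*
$$k\ge\max\Big\{\frac{\ln(1/\varepsilon)}{16\rho},\ \frac{\ln^2(1/\varepsilon)}{512\,\rho^2\ln(2Q)}\Big\}.$$

Together with Sec. V, these theorems give two sharp laws. Normalize $M=1$, $\beta\le1$ and $p=1$.

- **Order $2S$.** For $k\ge\max\{S,\rho^{-2}\}$, the optimal worst-case error with unlimited reports is $\Theta_S((\rho^2k)^{-S})$. The upper bound is (5) with $n=\lfloor k/S\rfloor$ and $T,K\to\infty$.
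- **Analytic.** Fix $a\ge6$ and allow $D\varepsilon^{-a}$ reports. Let $\rho\le1/8$ and $\varepsilon\le c\rho^2$, where $c$ is a small absolute constant. The least device size that reaches error $\varepsilon$ on every analytic model is $\Theta_a(\rho^{-2}\ln(1/\varepsilon))$. The upper bound is Corollary 1 with $\iota=1$.

## VII. Concluding Remarks

For models that are smooth in their gates, each additional width level improves the error by one power of the device size, until the smoothness is exhausted. No sub-model protocol has a better worst-case order. For analytic residual networks of bounded total gain, logarithmically many units per device suffice at every width and depth.

The scope has limits. The guarantee is for the server's full network, and it is a stationarity guarantee unless $F$ is convex. Proposition 1 gives no width-independent radius under $1/\sqrt{\text{width}}$ scaling, and it does not cover ReLU activations. The constants are not optimized, and no experiments are reported. For analytic models with unlimited reports, we have not determined the dependence on $\rho$, which lies between $\rho^{-1}$ and $\rho^{-2}$.

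## Appendix A. Proof of Theorem 1

### A. Proof of Lemma 1

Put $a_l=e_{U_l}-\mu$. These vectors are independent, identically distributed and centered, and they lie in $\Delta_N-\Delta_N$. Set
$$h=1/j,\qquad\lambda=2S/\rho,\qquad x=Sh/\rho^2 .$$
Then $\|G\|_m\le M\lambda^m$ for $m\le2S$. Also $\lambda^2h/2=2Sx$, and $r\lambda h\le2Sx$ for $r\le S$.

*Step 1: Insert the sampled units one at a time.* Define
$$\psi(i)=\mathbb E\,G\Big(\mu+h\sum_{l\le i}a_l\Big),\qquad0\le i\le j .$$
Thus $\psi(0)=G(\mu)$ and $\psi(j)=\mathbb EG(\hat\nu_j)$. For $1\le r\le S$, $i+r\le j$ and $\tau\in[0,1]^r$, let
$$\nu(\tau)=\mu+h\sum_{l\le i}a_l+h\sum_{l=1}^r\tau_la_{i+l},\qquad\Psi(\tau)=\mathbb E\,G(\nu(\tau)).$$
The point $\nu(\tau)$ is an average of $j$ probability vectors, so it lies in $\Delta_N$.

Let $\delta$ denote the forward difference. By exchangeability, $\delta^r\psi(i)$ is the alternating sum of $\Psi$ over the corners of $[0,1]^r$. On the face $\tau_l=0$, the vector $a_{i+l}$ is centered and independent of $\nu(\tau)$, so $\partial_l\Psi=0$ there. Hence
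$$\Psi|_{\tau_l=1}-\Psi|_{\tau_l=0}=\int_0^1(1-\tau_l)\,\partial_l^2\Psi\,d\tau_l .$$
Applying this identity in each coordinate gives
$$\delta^r\psi(i)=h^{2r}\int_{[0,1]^r}\prod_l(1-\tau_l)\ \mathbb E\,\mathrm D^{2r}G(\nu(\tau))[a_{i+1},a_{i+1},\dots,a_{i+r},a_{i+r}]\,d\tau.\tag{6}$$
In particular, $|\delta^r\psi(i)|\le M(\lambda^2h^2/2)^r$.

*Step 2: Apply Newton's formula.* We have
$$\psi(j)=\sum_{r=0}^{\min(S-1,\,j)}\binom jr\delta^r\psi(0)+\sum_{i=0}^{j-S}\binom{j-1-i}{S-1}\delta^S\psi(i).\tag{7}$$
The last sum is empty if $j<S$. Its coefficients add up to $\binom jS\le j^S/S!$. Its absolute value is therefore at most $M(2Sx)^S/S!$.

*Step 3: Expand the remaining terms in $h$.* For $1\le r<S$, let $A_r(h)$ be the integral in (6) at $i=0$. This function is defined for all real $h\in[0,1/r]$ and does not otherwise depend on $j$. Term $r$ of (7) equals
$$\frac{h^r}{r!}\,\Pi_r(h)\,A_r(h),\qquad\Pi_r(h)=\prod_{l=0}^{r-1}(1-lh).$$

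For $m\le S-r$, differentiation under the integral gives $|A_r^{(m)}|\le M2^{-r}r^m\lambda^{2r+m}$. This uses at most $2S$ derivatives of $G$. Consequently,
$$\frac{h^{r+m}}{r!\,m!}\sup|A_r^{(m)}|\le M\frac{(2Sx)^{r+m}}{r!\,m!}.\tag{8}$$

Let $\bar A_r$ be the Taylor polynomial of $A_r$ at $0$ of degree $S-r-1$. Define
$$\tilde P(h)=G(\mu)+\sum_{r=1}^{S-1}\frac{h^r}{r!}\Pi_r(h)\bar A_r(h).$$
If $j<r$, then $\Pi_r(1/j)=0$, and term $r$ is absent from (7) as well. If $j\ge r$, then $0\le\Pi_r(1/j)\le1$. Taylor's theorem, (8) and Step 2 now give
$$|\psi(j)-\tilde P(1/j)|\le M\sum_{r=1}^S\frac{(2Sx)^S}{r!\,(S-r)!}\le M(4e)^Sx^S.\tag{9}$$

*Step 4: Truncate.* Regard $\tilde P$ as a polynomial in $x$. Each factor $1-lh=1-(l\rho^2/S)x$ has absolute coefficient sum at most $2$. By (8), the absolute coefficient sum of $\tilde P$ is at most
$$M\sum_{r+m<S}\frac{2^r(2S)^{r+m}}{r!\,m!}=M\sum_{q<S}\frac{(6S)^q}{q!}\le M(6e)^S.$$

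Let $P$ consist of the terms of $\tilde P$ of degree less than $S$. Then $P(0)=G(\mu)$. If $x\le1$, the deleted terms contribute at most $M(6e)^Sx^S$, and (9) finishes the proof. If $x>1$, then directly
$$|\psi(j)-P(1/j)|\le M+M(6e)^Sx^S\le2M(6ex)^S.\qquad∎$$

### B. Proof of Lemma 2

Condition on the past. Fix $\xi$ and $V$, and apply Lemma 1 to the corresponding $G$. By (3), $\sum_iw_iP(1/(in))=P(0)$. Therefore
$$\Big|\sum_iw_i\,\mathbb EG(\hat\nu_{in})-G(\mu)\Big|\le2M\Big(\frac{6eS}{\rho^2n}\Big)^S\sum_{i=1}^S\frac1{i!\,(S-i)!}\le2M\Big(\frac{12e^2}{\rho^2n}\Big)^S .$$
Note that $12e^2<90$. Rescaling the decoded blocks preserves the mean of a report. Averaging over the samples and maximizing over $V$ proves the bias bound.

For the fluctuation, (4) with $m=0$ gives $\|g\|_*\le M(2e)^S$. Let $\tilde g$ be a report after decoding and rescaling. The random multiplier of each block has second moment at most $1/p$. Additivity of the norm and Minkowski's inequality give
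$$\mathbb E\|\tilde g\|_*^2\le M^2(2e)^{2S}/p.$$
By John's theorem, there is a Euclidean norm $|\cdot|$ on $\mathbb R^D$ with $|v|\le\|v\|_*\le\sqrt D\,|v|$. Independence of the reports then yields
$$\mathbb E\|\hat g_t-\mathbb E\hat g_t\|_*\le\sqrt{D\,\mathbb E|\hat g_t-\mathbb E\hat g_t|^2}\le M(2e)^S\sqrt{D/(Kp)}.\qquad∎$$

### C. Completing the Proof of Theorem 1

Let $\eta=T^{-1/2}$, and let $v_t^*$ minimize $\langle\nabla F(\theta_t),\cdot\rangle$ on $\Theta$. Since $\langle\hat g_t,v_t-v_t^*\rangle\le0$,
$$\langle\nabla F(\theta_t),v_t-\theta_t\rangle\le-\operatorname{Gap}(\theta_t)+\|\hat g_t-\nabla F(\theta_t)\|_* .$$
Assumption 2 then gives
$$\eta\operatorname{Gap}(\theta_t)\le F(\theta_t)-F(\theta_{t+1})+\eta\|\hat g_t-\nabla F(\theta_t)\|_*+\beta\eta^2/2 .$$
By (4) with $m=0$, any two values of $F$ differ by at most $M$. Sum over $t$, divide by $\eta T$, and apply Lemma 2. ∎

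## Appendix B. Proofs of the Converses

Both proofs use $\Theta=[-\frac12,\frac12]$ and two distributions with risks $F_\pm(\theta)=\pm\gamma\theta$. The corresponding gaps are $|\gamma|/2\pm\gamma\theta$. They are nonnegative and add up to $|\gamma|$. If the two laws of the protocol's transcript have total variation distance $\kappa$, coupling them gives
$$\max_\pm\ \mathbb E_\pm\operatorname{Gap}_\pm(\hat\theta)\ge(1-\kappa)|\gamma|/2.\tag{10}$$

### A. Proof of Theorem 2

*The data.* Choose a prime $q>2k$. Let $\mathcal C$ be the set of polynomials $c$ over $\mathbb F_q$ of degree at most $k$ whose coefficient $b(c)$ of $X^k$ is $0$ or $1$. Under hypothesis $b\in\{0,1\}$, draw $c\in\mathcal C$ uniformly subject to $b(c)=b$. Set $\xi_u=c(u)$ for $u=1,\dots,2k$. By interpolation, any $k$ of these values are independent and uniform under both hypotheses.

*The model.* Unit $u$ outputs the basis vector $e_{(u,\xi_u)}$ of $\mathbb R^{2kq}$. The hidden state is $z=\sum_u\nu_ue_{(u,\xi_u)}$. Let $\mu$ be uniform, and let $z_c$ be the state of the full network on the sample given by $c$. Distinct members of $\mathcal C$ agree at no more than $k$ points, so
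$$\|z_c-z_{c'}\|_2^2\ge1/(2k).$$
Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define
$$f=\theta H(z),\qquad H(z)=\gamma\sum_{c\in\mathcal C}(-1)^{b(c)}\chi\big(16k\|z-z_c\|_2^2\big).$$
The summands have disjoint supports.

*Smoothness.* Directional derivatives of $y\mapsto\chi(\|y\|_2^2)$ involve only derivatives of $\chi$ and inner products among $y$ and the directions. Their bounds are therefore independent of the dimension. A direction in $\Delta_N-\Delta_N$ moves $z$ by a vector of norm at most $\sqrt2$. Hence $\|G\|_m\le\gamma C_mk^{m/2}$, where $C_m$ depends only on $m$. Take
$$\gamma=(\rho^2k)^{-S}\big/\max_{m\le2S}C_m .$$
Since $\rho^2k\ge1$, condition (4) holds with $M=1$ and $s=2S$.

*Indistinguishability.* The two risks are $\pm\gamma\theta$. Each report is determined by at most $k$ of the values $\xi_u$, so the transcripts have the same law. Apply (10) with $\kappa=0$. ∎

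### B. Proof of Theorem 3

Put $B=\pi/(8\rho)$ and $\Lambda=\ln(1/\varepsilon)$. We have $|\tanh|\le1$ on the strip $|\operatorname{Im}|\le\pi/4$, and $|\langle a,\xi\rangle|\le2$ for $a\in\Delta_N-\Delta_N$. Cauchy's estimate gives (4) with $M=1$, because $8B/\pi=1/\rho$.

*The data.* The hypotheses imply $\Lambda\ge32\rho$, so there is an odd integer
$$m\in\big[\Lambda/(16\rho),\ \Lambda/(8\rho)\big).$$
It satisfies $\rho e^{-4\rho m}>\rho\sqrt\varepsilon\ge4\varepsilon$. Under hypothesis $\pm$, draw $\phi\in[0,2\pi)$ with density $(1\pm\cos m\phi)/(2\pi)$. Given $\phi$, let the $\xi_u$ be independent signs with mean $\cos\phi$.

*Separation of the risks.* The constant part of the density contributes zero to the risk, by symmetry. Hence the risks are $\pm\gamma\theta$, where
$$|\gamma-J|\le B/\sqrt N\le0.4\,\varepsilon,\qquad J=\frac1{2\pi}\int_0^{2\pi}\tanh(B\cos\phi)\cos m\phi\,d\phi .$$
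The partial fraction expansion of $\tanh$ reads
$$\tanh(By)=\frac2B\sum_{i\ge0}\frac y{y^2+c_i^2},\qquad c_i=4\rho(2i+1),$$
and converges uniformly on $[-1,1]$. For $c>0$ and odd $m$, the geometric Fourier series of $1/(\cos\phi-\mathrm ic)$ gives
$$\frac1{2\pi}\int_0^{2\pi}\frac{\cos\phi\,\cos m\phi}{\cos^2\phi+c^2}\,d\phi=(-1)^{(m-1)/2}\,\frac{e^{-m\operatorname{arsinh}c}}{\sqrt{1+c^2}} .$$
All terms of $J$ thus have the same sign. Keeping only the first,
$$|J|\ge\frac{16\rho}{\pi}\,\frac{e^{-4\rho m}}{\sqrt{1+16\rho^2}}\ge2\rho e^{-4\rho m}>8\varepsilon.$$
It follows that $|\gamma|>4\varepsilon$.

*Closeness of the reports.* A report is determined by $k$ of the signs, whose law does not depend on which units were selected. For a test $A:\{\pm1\}^k\to[-1,1]$, the function $W(\phi)=\mathbb E[A\mid\phi]$ is a trigonometric polynomial of degree at most $k$. The two sign probabilities are $\cos^2(\phi/2)$ and $\sin^2(\phi/2)$. Hence, for real $y$,
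$$|W(\phi+\mathrm iy)|\le\Big(\big|\cos\tfrac{\phi+\mathrm iy}2\big|^2+\big|\sin\tfrac{\phi+\mathrm iy}2\big|^2\Big)^k=\cosh^ky\le e^{ky^2/2}.$$
Shifting the contour by $|y|=m/k$ bounds the Fourier coefficient $\widehat W(m)$ by $e^{-m^2/(2k)}$ in absolute value. This coefficient is zero if $m>k$.

Since $\frac12(\mathbb E_+A-\mathbb E_-A)=\operatorname{Re}\widehat W(m)$, the same bounds hold for the total variation distance between the two laws of one report. Coupling the reports one at a time gives $\kappa\le Qe^{-m^2/(2k)}$, and $\kappa=0$ if $m>k$.

By (10) and $|\gamma|>4\varepsilon$, a successful protocol must have $\kappa>1/2$. This forces both $k\ge m$ and $k\ge m^2/(2\ln(2Q))$. Substituting $m\ge\Lambda/(16\rho)$ completes the proof. ∎

## References

[1] W. J. Yun, Y. Kwak, H. Baek, S. Jung, M. Ji, M. Bennis, J. Park, and J. Kim, "SlimFL: Federated learning with superposition coding over slimmable neural networks," arXiv:2203.14094, 2022.

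[2] J. Yu, L. Yang, N. Xu, J. Yang, and T. Huang, "Slimmable neural networks," *ICLR*, 2019.

[3] S. Caldas, J. Konečný, H. B. McMahan, and A. Talwalkar, "Expanding the reach of federated learning by reducing client resource requirements," arXiv:1812.07210, 2018.

[4] E. Diao, J. Ding, and V. Tarokh, "HeteroFL: Computation and communication efficient federated learning for heterogeneous clients," *ICLR*, 2021.

[5] S. Horváth et al., "FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout," *NeurIPS*, 2021.

[6] S. Alam, L. Liu, M. Yan, and M. Zhang, "FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction," *NeurIPS*, 2022.

[7] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," *NeurIPS*, 2023.

[8] Y. Demidovich, G. Malinovsky, E. Shulgin, and P. Richtárik, "MAST: Model-agnostic sparsified training," *ICLR*, 2025.

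[9] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484, 2023.

[10] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Online learning of noisy data," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] E. Hazan and T. Koren, "Linear regression with limited observation," *ICML*, 2012.

[12] B. Bullins, E. Hazan, and T. Koren, "The limits of learning with missing data," *NIPS*, 2016.

[13] P. L. Butzer, "Linear combinations of Bernstein polynomials," *Canad. J. Math.*, vol. 5, 1953.

[14] J. Jiao and Y. Han, "Bias correction with jackknife, bootstrap, and Taylor series," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[15] J.-F. Chassagneux, L. Szpruch, and A. Tse, "Weak quantitative propagation of chaos via differential calculus on the space of measures," *Ann. Appl. Probab.*, vol. 32, 2022.

[16] V. Koltchinskii and M. Li, "Functional estimation in high-dimensional and infinite-dimensional models," arXiv:2310.16129, 2023.

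[17] J. D. Watson, "Randomly compiled quantum simulation with exponentially reduced circuit depths," arXiv preprint, 2024.

[18] A. Nemirovski, "Topics in non-parametric statistics," *Lecture Notes in Mathematics*, vol. 1738, Springer, 2000.

[19] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[20] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade, "Maximum likelihood estimation for learning populations of parameters," *ICML*, 2019.

[21] S. Lacoste-Julien, "Convergence rate of Frank–Wolfe for non-convex objectives," arXiv:1607.00345, 2016.

[22] L. Chizat, "The hidden width of deep ResNets: Tight error bounds and phase diagrams," arXiv preprint, 2025.
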